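# The Regret of Min-Max Estimation with Multiple Sources of Uncertainties: A Sharp Factor of Four

Claude

*Autonomous unpublished manuscript*

***Abstract*—Estimation with bounded data uncertainties (BDU) minimizes the largest residual over all admissible data matrices, and it is often criticized as conservative. We determine how much can be gained by minimizing the worst-case regret instead, where the regret is the excess squared residual over a least-squares design that knows the true matrix. The data are real, the nominal matrix has full column rank, the measurement lies outside its column span, and each of $K$ column blocks is perturbed within its own spectral-norm bound. We prove that no estimator can reduce the worst-case regret of the BDU solution by more than a factor of four (about 6 dB), whatever the number and levels of the sources. The constant is sharp: for every nominal matrix, suitable measurements approach it as the levels tend to zero. As the levels are scaled up, the factor tends to one. By contrast, when $K\ge2$ is a power of two, there is a model on which every linear estimator loses a factor of at least $K/9$, and this order is exact.**

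***Index Terms*—Lower bounds, minimax regret, modeling errors, parameter estimation, regularization, robust estimation.**

## I. Introduction

A receiver that separates several users works with estimated channel gains, and it usually knows some of them better than others. Sayed and Chandrasekaran [1] modeled this by giving each group of columns of the data matrix its own uncertainty bound, and they proposed to minimize the largest possible residual. Their BDU estimator extends the single-source designs of [2] and [3]. When all its blocks are nonzero, it is a regularized least-squares solution with one data-dependent parameter per source. Its cost function also appears in statistics as the group square-root lasso [4].

Such a design is tuned to one least favorable matrix, and it may be needlessly poor for the others. A common remedy is to minimize the worst-case *regret*. Regret criteria for the mean-square error of linear estimators were developed in [5] and [6], and for uncertain distributions in [9] and [10]. The work closest to ours is [7] and [8]. It introduces the least-squares regret used here as an alternative to the min-max residual. For a single Frobenius-norm bound on the matrix, it replaces the optimal residual by a first-order expansion, solves the resulting semidefinite program, and compares the designs by simulation. We know of no earlier bound on how much regret the BDU estimator actually gives away, even for one source.

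This paper determines that quantity without approximation. The BDU solution is always within a factor of four of the minimax regret, and four cannot be lowered. Moreover, the loss vanishes as the uncertainties become strong, which is where the estimator might be expected to be most conservative.

The result resembles the factor-two guarantee for the midpoint scenario in combinatorial minimax regret [11]. However, the norm in which our errors are measured changes with the unknown matrix, and Section III-C shows that a general min-max design has no such guarantee. Our argument is geometric. It indexes perturbations by the direction of the perturbed residual, a device familiar from backward error analysis [12].

## II. The BDU Formulation and the Regret Criterion

### A. The BDU Criterion

Let $A=[A_1\ \cdots\ A_K]$ be a real $N\times n$ matrix, and partition $x=\mathrm{col}\{x_1,\dots,x_K\}$ in the same way. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. As in [1], we assume throughout that

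$$\operatorname{rank}(A)=n,\qquad b\notin\operatorname{ran}(A).\tag{1}$$

Given levels $\eta_i\ge0$, not all zero, the admissible matrices are

$$\mathcal U=\{A+\delta A:\ \|\delta A_i\|\le\eta_i,\ 1\le i\le K\}.$$

By [1, Lemma 2],

$$J(x)\triangleq\max_{M\in\mathcal U}\|Mx-b\|=\|Ax-b\|+\varphi(x),\qquad \varphi(x)\triangleq\sum_{i=1}^K\eta_i\|x_i\|.$$

The BDU solution $\hat x$ is the unique minimizer of $J$ [1, Theorem 2]. It is called *regular* if all its blocks are nonzero.

We measure the overall strength of the uncertainties by

$$\mu\triangleq\max_{x\ne0}\frac{\varphi(x)}{\|Ax\|}>0.$$

For a single source, $\mu=\eta_1/\sigma_{\min}(A)$.

### B. The Regret Criterion

Let $P_M$ be the orthogonal projector onto $\operatorname{ran}(M)$. The worst-case regret of an estimate $x$ is

$$R(x)\triangleq\sup_{M\in\mathcal U}\Big(\|Mx-b\|^2-\min_z\|Mz-b\|^2\Big)=\sup_{M\in\mathcal U}\|P_M(Mx-b)\|^2 .$$

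We write $\rho(x)=\sqrt{R(x)}$, so that $\rho(x)\le J(x)$. The *minimax regret* is

$$R_*\triangleq\inf_xR(x).$$

This benchmark covers every estimator that uses $\{A,b,\eta_i\}$, regardless of its form or cost. Randomization does not lower it, because for each $M$ the regret is convex in $x$.

### C. Summary of the Results

Under (1), we establish the following.

1) The BDU solution satisfies $R(\hat x)\le\min\{4,\,1+\mu^{-2}\}\,R_*$ (Theorem 1).
2) For every $A$ and every partition, the supremum of $R(\hat x)/R_*$ over $b$ tends to $4$ as the levels are scaled to zero (Theorem 1).
3) A fixed regularization achieves the factor $K+2$. When $K\ge2$ is a power of two, there is a model on which no linear estimator achieves a factor below $K/9$ (Theorem 2).
4) Part of the possible gain is easy to obtain. Applying the BDU criterion to the projection of $b$ onto $\operatorname{ran}(A)$ achieves the factor $(3+\sqrt5)/2<2.62$ (Theorem 3).

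Three examples precede the proofs.

## III. Examples

### A. Array Processing and Image Separation

For single-column sources, (2) below gives $\mu^2=\max k^T(A^TA)^{-1}k$, taken over $k_i=\pm\eta_i$. The co-channel model of [1, Section III] has $\mu\approx0.54$, and the image separation model there has $\mu\approx0.59$. Hence, for every received vector satisfying (1), no receiver can improve on the worst-case regret of BDU by more than the factors $4$ and $3.84$, respectively.

### B. A Gain Close to Four

Take one source with

$$A=\mathrm{col}\{1,0\},\qquad \eta_1=\sin\psi,\qquad b=\mathrm{col}\{\sin\psi,\cos\psi\},\qquad 0<\psi<\pi/4.$$

By [1, Lemma 1], $\hat x=0$. An admissible column can be tilted from $A$ by any angle up to $\psi$, so its smallest angle with $b$ is $\pi/2-2\psi$. Thus $\rho(\hat x)=\sin2\psi$.

For $x=\sin\psi$, the residual is $\delta A\sin\psi-\mathrm{col}\{0,\cos\psi\}$. Its component along an admissible column has size at most $\sin^2\psi+\sin\psi\cos\psi$. Therefore

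$$\frac{R(\hat x)}{R_*}\ge\frac{4}{(1+\tan\psi)^2},$$

and the right-hand side tends to $4$ as $\psi\to0$.

### C. An Unbounded Gain for Coupled Columns

Let $0<\epsilon<1$, and replace $\mathcal U$ by a segment of full-rank matrices in which one parameter affects both columns:

$$M_t=\begin{bmatrix}t&0\\ \epsilon&0\\0&1\\0&\epsilon t\end{bmatrix},\quad 0\le t\le1,\qquad b=\begin{bmatrix}0\\1\\ \epsilon^{-2}\\ \epsilon^{-1}\end{bmatrix}.$$

The least-squares solution for $M_0$ is $x^o=\mathrm{col}\{\epsilon^{-1},\epsilon^{-2}\}$, and

$$\|M_tx^o-b\|^2=\epsilon^{-2}\big(t^2+(1-t)^2\big)\le\|M_0x^o-b\|^2 .$$

Hence $x^o$ is the unique min-max solution.

The competitor $x'=\mathrm{col}\{0,\epsilon^{-2}\}$ has residual $\mathrm{col}\{0,-1,0,(t-1)/\epsilon\}$. Since the columns of $M_t$ are orthogonal, its regret is

$$\frac{\epsilon^2}{t^2+\epsilon^2}+\frac{t^2(1-t)^2}{1+\epsilon^2t^2}\le\frac{17}{16}.$$

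At $t=1$, the squared residuals of $x^o$ and $x'$ are $\epsilon^{-2}$ and $1$, so the regret of $x^o$ is at least $\epsilon^{-2}-1$. The ratio is unbounded as $\epsilon\to0$. The factor four thus depends on the uncertainty model of [1], and does not follow from min-max optimality alone.

## IV. An Equivalent Expression for the Regret

Let $P=P_A$, $\nu=\|Pb-b\|>0$, and $p=(Pb-b)/\nu$. The nominal residual splits orthogonally as

$$r(x)\triangleq Ax-b=\nu p+y(x),\qquad y(x)\triangleq Ax-Pb.$$

It lies in the $(n+1)$-dimensional space $\mathcal E=\operatorname{ran}(A)\oplus\operatorname{span}\{p\}$.

For $k\in\mathbb R^n$, partitioned like $x$, put $\bar k=A(A^TA)^{-1}k$, so that $k^Tx=\bar k^TAx$. Define

$$\mathcal B=\{k:\ \|k_i\|\le\eta_i\text{ for all }i\},\qquad \mathcal D=\{k\in\mathcal B:\ \|\bar k\|\le1\}.$$

Since $\varphi(x)=\max_{k\in\mathcal B}k^Tx$, we have

$$\mu=\max_{k\in\mathcal B}\|\bar k\|.\tag{2}$$

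With each $k\in\mathcal D$ we associate the unit vector

$$d(k)=\bar k+\sqrt{1-\|\bar k\|^2}\;p .$$

Conversely, a unit vector $d\in\mathcal E$ with $d^Tp\ge0$ and $A^Td\in\mathcal B$ equals $d(A^Td)$. Finally, set

$$s_k(x)=\sqrt{\|r(x)\|^2-\big(d(k)^Tr(x)\big)^2},\qquad
\varphi_k(x)=\sum_{i=1}^K\sqrt{\eta_i^2\|x_i\|^2-(k_i^Tx_i)^2}.$$

Thus $s_k(x)$ is the distance from $r(x)$ to the line spanned by $d(k)$. Changing the signs of blocks of $k$ leaves $\varphi_k$ unchanged. Moreover, for $0\le t\le1$,

$$\varphi_k\le\varphi_{tk}\le\varphi,\qquad \varphi_{tk}\ge\sqrt{1-t^2}\,\varphi .\tag{3}$$

*Lemma 1 (Exact Regret):* For every $x$,

$$\rho(x)=\max_{k\in\mathcal D}\big[s_k(x)+\varphi_k(x)\big].$$

*Proof:* See Appendix A. □

The first term comes from tilting the column span. The second is what remains of each source's strength after that tilt.

*Lemma 2 (Bounds on the Regret):* Let $k\in\mathcal D$, and write $\bar k=e\sin\chi$, where $e\in\operatorname{ran}(A)$ is a unit vector and $0\le\chi\le\pi/2$. Let $y=y(x)$ and $\mu_1=\min\{\mu,1\}$. Then

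$$\rho(x)\ge\sqrt{\nu^2\sin^2\chi+\|y\|^2}+\varphi_k(x),\tag{4}$$

$$\rho(x)\ge\nu\sin\chi+|e^Ty|\cos\chi+\varphi_k(x).\tag{5}$$

In addition, for $0\le t\le1$,

$$\sqrt{t^2\nu^2\mu_1^2+\|y\|^2}+\sqrt{1-t^2}\,\varphi(x)\ \le\ \rho(x)\ \le\ \nu\mu_1+\|y\|+\varphi(x).\tag{6}$$

*Proof:* Changing the signs of $k$ and $e$ if necessary, assume $e^Ty\le0$.

The continuous function $t\mapsto d(tk)^Tr(x)$ equals $\nu$ at $t=0$ and is at most $\nu\cos\chi$ at $t=1$. It therefore equals $\nu\cos\chi$ at some $t\in[0,1]$. For that $t$, we have $s_{tk}(x)^2=\nu^2\sin^2\chi+\|y\|^2$. Lemma 1 and (3) give (4).

The unit vector $p\sin\chi-e\cos\chi$ is orthogonal to $d(k)$, so its inner product with $r(x)$ is at most $s_k(x)$. This gives (5).

For the left side of (6), let $k^o$ attain (2), and apply (4) and (3) to $(t\mu_1/\mu)k^o$. For the right side, the triangle inequality gives $s_k(x)\le\nu\|\bar k\|+\|y\|$ for every $k\in\mathcal D$. □

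In particular, $R_*\ge\nu^2\mu_1^2>0$.

## V. Geometry of the BDU Regret

We treat strong and weak uncertainties separately, and then construct measurements for which the bound is nearly attained.

### A. Strong Uncertainties

*Lemma 3:* For every $\mu>0$ and every $x$, we have $\rho(\hat x)\le\sqrt{1+\mu^{-2}}\,\rho(x)$.

*Proof:* Let $k^o$ attain (2), and put $k=k^o/\sqrt{1+\mu^2}$ and $c=\mu/\sqrt{1+\mu^2}$. Then $\|\bar k\|=c<1$, and (3) gives $\varphi_k\ge c\varphi$. By (4),

$$\rho(x)\ge c\|r(x)\|+c\varphi(x)=cJ(x)\ge cJ(\hat x)\ge c\rho(\hat x).\qquad\square$$

This gives the factor four in regret whenever $\mu\ge1/\sqrt3$.

### B. Weak Uncertainties

For small $\mu$, the cost $J$ can be much larger than $\rho$, and Lemma 3 is of little use. We instead test a competitor $x$ against two tilts: the one that is worst for $\hat x$, and the one that defines $\hat x$. The next lemma shows that rotating a block of $x$ to weaken the first test strengthens the second.

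*Lemma 4 (One Source):* Let $k,q,\hat z,z$ be vectors of equal length with $\|k\|\le\eta$, $\|q\|\le\eta$, and $q^T\hat z=\eta\|\hat z\|$. Put $h=z-\hat z$ and $F_k(z)=\sqrt{\eta^2\|z\|^2-(k^Tz)^2}$, and define $F_q$ likewise. Then

$$F_k(z)+F_q(z)-F_k(\hat z)\ \ge\ \max\big\{\min(q^Th,0),\ \ q^Th-|k^Th|\big\}.$$

*Proof:* See Appendix B. □

*Lemma 5:* If $\mu<1/\sqrt3$, then $\rho(\hat x)\le2\rho(x)$ for every $x$.

*Proof:* Here $\mathcal D=\mathcal B$. We proceed in four steps.

*Step 1: The regret of $\hat x$.* Let $\kappa=\|r(\hat x)\|$ and $u=r(\hat x)/\kappa$. The optimality condition for $J$ states that $q\triangleq-A^Tu$ is a subgradient of $\varphi$ at $\hat x$. That is,

$$q\in\mathcal B,\qquad q_i^T\hat x_i=\eta_i\|\hat x_i\|\quad\text{for all }i.\tag{7}$$

This is the orthogonality condition of [1], in a form that also covers zero blocks. Since $u^Tp=\nu/\kappa>0$, we have $u=d(-q)$. Write $\bar q=e\sin\psi$ as in Lemma 2, and put $a=\kappa\sin\psi$. Then

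$$\nu=\kappa\cos\psi,\qquad a=\nu\tan\psi,\qquad y(\hat x)=-ae .$$

Let $k$ attain the maximum in Lemma 1 at $\hat x$. Let $\sin\chi$ be the largest value of $\|\bar k\|$ obtainable by changing the signs of blocks of $k$. Let $m$ be the corresponding largest value for $q$. Then $\sin\psi\le m\le\mu$ and $\sin\chi\le\mu$, so $\psi,\chi\in[0,\pi/4)$.

The angle between $u$ and $p$ is $\psi$, and the angle between $d(k)$ and $p$ is at most $\chi$. Hence $s_k(\hat x)\le\kappa\sin(\psi+\chi)$, and

$$\rho(\hat x)\le a\cos\chi+\nu\sin\chi+\varphi_k(\hat x).\tag{8}$$

*Step 2: The regret of a competitor.* Fix $x$, and put

$$y=y(x),\qquad y_1=e^Ty,\qquad \Lambda=\sqrt{a^2+\|y\|^2}-a,$$

$$U=\rho(x)-\varphi_q(x)-\nu\sin\psi,\qquad V=\rho(x)-\varphi_k(x)-\nu\sin\chi .$$

The function $t\mapsto\sqrt{t^2+\|y\|^2}-t$ is nonincreasing, and $\nu\sin\psi=a\cos\psi\le a$. Apply (5) to $q$, then (4) to $q$, and then (4) to the sign change of $q$ that attains $m$. This yields

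$$U\ge|y_1|\cos\psi,\qquad U\ge\Lambda,\qquad U\ge\nu(m-\sin\psi).\tag{9}$$

Applying (4) to the sign change of $k$ that attains $\sin\chi$ yields

$$V\ge0,\qquad\text{and}\qquad V\ge\Lambda\ \text{ if }\chi\le\psi .\tag{10}$$

With $\Phi=\varphi_k(x)+\varphi_q(x)-\varphi_k(\hat x)$, inequality (8) becomes

$$2\rho(x)-\rho(\hat x)\ \ge\ U+V+\Phi+a(\cos\psi-\cos\chi).\tag{11}$$

*Step 3: Two bounds on $\Phi$.* Let $h=x-\hat x$. The definitions of $\chi$ and $m$ give

$$\sum_i|k_i^Th_i|\le\|Ah\|\sin\chi,\qquad \sum_i|q_i^Th_i|\le m\|Ah\|.$$

By (7), Lemma 4 applies to each source. Summing over the sources, and using $\min(t,0)=(t-|t|)/2$, we obtain

$$\Phi\ge q^Th-\|Ah\|\sin\chi,\qquad 2\Phi\ge q^Th-m\|Ah\| .\tag{12}$$

Now $Ah=y+ae$, so $q^Th=(a+y_1)\sin\psi$ and

$$\|Ah\|=\sqrt{(a+\Lambda)^2+2ay_1}\le a+\Lambda+\max(y_1,0).$$

Consequently, for every $c\ge0$,

$$q^Th-c\|Ah\|\ \ge\ (\sin\psi-c)\,a-c\Lambda-\max(c,\sin\psi)\,|y_1| .\tag{13}$$

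*Step 4: Conclusion.* Suppose first that $\chi\le\psi$. Use the first bound in (12), and (13) with $c=\sin\chi$. Since $\sin\psi\le\cos\psi$, (9) and (10) give

$$\Phi\ge a(\sin\psi-\sin\chi)-V-U .$$

The right side of (11) is then at least

$$a\big[(\cos\psi+\sin\psi)-(\cos\chi+\sin\chi)\big].$$

This is nonnegative because $\cos t+\sin t$ increases on $[0,\pi/4]$.

Suppose next that $\chi>\psi$. The last term of (11) is now nonnegative, so it suffices to show $\Phi\ge-U$. Use the second bound in (12), and (13) with $c=m$. By (9),

$$-2\Phi\le(m-\sin\psi)\,\nu\tan\psi+m\Lambda+m|y_1|\le\Big(\tan\psi+m+\frac m{\cos\psi}\Big)U .$$

Since $\sin\psi\le m<1/\sqrt3$, the coefficient of $U$ is at most

$$\frac1{\sqrt2}+\frac1{\sqrt3}+\frac1{\sqrt2}<1.992<2 .$$

This completes the proof. □

### C. Measurements That Approach the Bound

*Lemma 6:* Fix $A$, its partition, and levels with $\mu=\sin\psi$, where $0<\psi<\pi/2$. Then

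$$\sup_{b\notin\operatorname{ran}(A)}\frac{R(\hat x)}{R_*}\ge\frac4{(1+\tan\psi)^2}.$$

If all $\eta_i>0$, the same holds with the supremum restricted to those $b$ for which $\hat x$ is regular.

*Proof:* By convexity, (2) is attained at some $k$ with $\|k_i\|=\eta_i$ for all $i$. Choose a unit vector $p\perp\operatorname{ran}(A)$ and a number $\epsilon>0$, and set

$$u=-\bar k+p\cos\psi,\qquad b=\epsilon Ak-u .$$

Then $\nu=\cos\psi$, and $p$ agrees with the notation of Section IV. The vector $\epsilon k$ has residual $u$ and satisfies (7) with $q=k$. Hence $\hat x=\epsilon k$, which is regular if all $\eta_i>0$.

The angle between $u=d(-k)$ and $d(k)$ is $2\psi$, so Lemma 1 gives $\rho(\hat x)\ge\sin2\psi$.

Now take $x=\epsilon k+h$ with $Ah=\bar k$. Then $y(x)=0$ and $\varphi(h)\le\mu\|\bar k\|=\mu^2$. By (6),

$$\rho(x)\le\sin\psi\cos\psi+\sin^2\psi+\epsilon\varphi(k).$$

Letting $\epsilon\to0$ proves the claim. □

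### D. Statement of the Result

Lemmas 3, 5, and 6 combine as follows.

*Theorem 1 (Regret of BDU Estimation):* Let $A$ be real with full column rank, let $b\notin\operatorname{ran}(A)$, and let the column blocks of $A$ be perturbed within spectral-norm bounds $\eta_i$ that are not all zero.

I) For any number and sizes of the blocks,

$$R(\hat x)\le\min\{4,\ 1+\mu^{-2}\}\;R_* .$$

II) Fix $A$ and its partition, and replace the levels by $t\eta_i$. The supremum of $R(\hat x)/R_*$ over $b\notin\operatorname{ran}(A)$ tends to $4$ as $t\to0$, and to $1$ as $t\to\infty$. □

The theorem also holds for Frobenius-norm bounds on the blocks, and part I) persists when $b$ is uncertain as well (Appendix C). In particular, part I) covers the unstructured model of [7].

## VI. Other Choices of the Regularization

### A. Fixed Regularization Parameters

The BDU parameters depend on $b$. If they are instead fixed in advance, the estimator is linear in $b$. The next result shows that no guarantee independent of $K$ is then possible.

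*Theorem 2 (Linear Estimators):*

I) Under (1), the estimate $x^\ell=(A^TA+\mathrm{diag}\{\eta_i^2I\})^{-1}A^Tb$ satisfies $R(x^\ell)\le(K+2)R_*$.

II) Let $K\ge2$ be a power of two. There is a full-rank $(K+1)\times K$ matrix $A$, with single-column sources and all $\eta_i=1$, such that every matrix $L$ satisfies

$$\sup_{b\notin\operatorname{ran}(A)}\frac{R(Lb)}{R_*}\ge\frac K9 .$$

*Proof:* See Appendix D. □

### B. Projecting the Measurement

*Theorem 3:* Under (1), any minimizer $\tilde x$ of $\|Ax-Pb\|+\varphi(x)$ satisfies

$$R(\tilde x)\le\frac{3+\sqrt5}2\,R_* .$$

*Proof:* Let $c=(\sqrt5-1)/2$, so that $\sqrt{1-c}=c$. Take $t=\sqrt c$ in (6). The Cauchy–Schwarz inequality, with the unit vector $(\sqrt c,\,c)$, gives

$$\sqrt{c\nu^2\mu_1^2+\|y\|^2}\ge c\nu\mu_1+c\|y\|.$$

Hence, for every $x$,

$$\rho(x)\ge c\big[\nu\mu_1+\|y(x)\|+\varphi(x)\big]\ge c\big[\nu\mu_1+\|y(\tilde x)\|+\varphi(\tilde x)\big]\ge c\rho(\tilde x).$$

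Finally, $c^{-2}=(3+\sqrt5)/2$. □

We do not claim that this constant is sharp.

Both $\hat x$ and $\tilde x$ solve second-order cone programs, whereas computing $R_*$ itself is NP-hard. To see this, take a simple graph on $K$ vertices with oriented edge-vertex incidence matrix $E$, and put $B=\mathrm{col}\{I,E\}$. Let $A$ be $B(B^TB)^{-1}$ with a zero row appended, and let $b$ be the last coordinate vector. Use single-column sources with $\eta_i=1/(2K)$. By (2),

$$\mu^2=\frac{K+4\,\mathrm{maxcut}}{4K^2}<1.$$

Here $\nu=1$ and $y(0)=0$, so (6) gives $R_*=\mu^2$. Thus $R_*$ determines the size of the maximum cut, whose computation is NP-hard [14].

## VII. Concluding Remarks

In worst-case regret, the BDU estimator of [1] can be improved by a factor arbitrarily close to four, and never by more. The guarantee is independent of the number of sources, which no linear estimator can match on all models.

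These results concern the residual regret; they do not bound the mean-square error in $x$. Two questions remain open here. The first is the exact worst-case ratio for each fixed $\mu$, which we have bounded from both sides. The second is the smallest factor that a polynomial-time estimator can guarantee.

## Appendix A: Proof of Lemma 1

*Upper bound.* Let $M=A+\delta A\in\mathcal U$. The subspaces $\operatorname{ran}(M)^\perp$ and $\mathcal E$ have dimensions at least $N-n$ and exactly $n+1$. They therefore share a unit vector $d$, which we orient so that $d^Tp\ge0$.

Since $M^Td=0$, the vector $k=A^Td=-\delta A^Td$ belongs to $\mathcal B$. Hence $k\in\mathcal D$ and $d=d(k)$. With $Q=I-dd^T$, we have $P_M=P_MQ$, and so

$$\|P_M(Mx-b)\|\le\|Qr(x)\|+\sum_i\|Q\,\delta A_ix_i\| .$$

The first term is $s_k(x)$. The sum is at most $\varphi_k(x)$ because

$$\|Q\,\delta A_ix_i\|^2=\|\delta A_ix_i\|^2-(k_i^Tx_i)^2\le\eta_i^2\|x_i\|^2-(k_i^Tx_i)^2 .$$

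*Lower bound.* By continuity in $k$, it suffices to treat $k\in\mathcal D$ with $\|\bar k\|<1$. Let $d=d(k)$ and $Q=I-dd^T$. Choose a unit vector $w\in\mathcal E\cap d^\perp$ with $Qr(x)=s_k(x)\,w$. Put

$$S_i=\eta_i^2I-k_ik_i^T\succeq0,\qquad g_i=\frac{S_ix_i}{\sqrt{x_i^TS_ix_i}},$$

with $g_i=0$ if the denominator vanishes. Then $g^Tx=\varphi_k(x)$, and the Cauchy–Schwarz inequality gives $g_ig_i^T\preceq S_i$. For $0\le\theta\le1$, let

$$M_\theta=A-dk^T+\theta wg^T=QA+\theta wg^T .$$

Since $d\perp w$, the blocks of $\delta A=M_\theta-A$ satisfy

$$\delta A_i^T\delta A_i=k_ik_i^T+\theta^2g_ig_i^T\preceq\eta_i^2I.$$

Thus $M_\theta\in\mathcal U$.

The matrix $M_0=QA$ has full rank because $d\notin\operatorname{ran}(A)$. The polynomial $\det(M_\theta^TM_\theta)$ therefore vanishes for only finitely many $\theta$. For all other $\theta$, the columns of $M_\theta$ span the $n$-dimensional space $\mathcal E\cap d^\perp$. As $M_\theta x-b\in\mathcal E$,

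$$P_{M_\theta}(M_\theta x-b)=Q(M_\theta x-b)=\big[s_k(x)+\theta\varphi_k(x)\big]w .$$

Letting $\theta\to1$ completes the proof. □

## Appendix B: Proof of Lemma 4

The case $\eta=0$ is trivial, so we normalize $\eta=1$. If $\hat z=0$, the claim follows from

$$F_k(z)\ge\|z\|-|k^Tz|\ge\max\{0,\ q^Tz-|k^Tz|\}.$$

Assume $\hat z\ne0$, so that $q=\hat z/\|\hat z\|$. Changing the sign of $k$ if necessary, let $t=k^Tq\ge0$, and put $\gamma=\sqrt{1-t^2}$. Write $h=\tau q+v$, with $\tau=q^Th$ and $v\perp q$. Then

$$F_q(z)=\|v\|,\qquad F_k(\hat z)=\gamma\|\hat z\| .$$

The component of $k$ orthogonal to $q$ has norm at most $\gamma$. Hence $k^Tv=\gamma\xi$ for some $\xi$ with $|\xi|\le\|v\|$; we take $\xi=0$ if $\gamma=0$.

If $\gamma>0$, the Cauchy–Schwarz inequality for the semidefinite form $I-kk^T$ gives

$$F_k(z)\ge\frac{q^T(I-kk^T)z}{\gamma}=\gamma(\|\hat z\|+\tau)-t\xi .$$

If $\gamma=0$, the last expression is zero, so it is still a lower bound for $F_k(z)$. Therefore

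$$F_k(z)+F_q(z)-F_k(\hat z)\ \ge\ \gamma\tau-t\xi+|\xi|\ \ge\ \gamma\tau\ \ge\ \min(\tau,0).$$

For $\tau\le0$, this also proves the second bound, since then $\min(\tau,0)=\tau\ge\tau-|k^Th|$.

For $\tau>0$, note that $\tau-|k^Th|\le(1-t)\tau-\gamma\xi$, and

$$\big(\gamma\tau-t\xi+|\xi|\big)-\big((1-t)\tau-\gamma\xi\big)=(\gamma+t-1)\tau+|\xi|-(t-\gamma)\xi .$$

This is nonnegative because $\gamma+t\ge1$ and $|t-\gamma|\le1$. □

## Appendix C: Two Extensions of Theorem 1

*Frobenius-norm bounds.* Suppose the constraints are $\|\delta A_i\|_F\le\eta_i$. The cost $J$ is unchanged, since its worst-case perturbations can be taken of rank one. Redefine

$$\varphi_k(x)=\sum_i\sqrt{\eta_i^2-\|k_i\|^2}\,\|x_i\| .$$

In Appendix A, the upper bound now follows from $\|Q\,\delta A_i\|_F^2\le\eta_i^2-\|k_i\|^2$. For the lower bound, choose $g_i$ along $x_i$ with $\|g_i\|^2=\eta_i^2-\|k_i\|^2$. Thus Lemma 1 holds. So does (3), and with it Lemmas 2, 3, and 6.

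In Lemma 5, define $\sin\chi$ by maximizing $\|\bar k\|$ over all vectors with the same block norms as $k$. These vectors share the same $\varphi_k$, so (8)–(11) are unchanged. Moreover,

$$\sum_i\|k_i\|\,\|h_i\|\le\|Ah\|\sin\chi .$$

It remains to replace Lemma 4. With $\eta=1$, $\gamma=\sqrt{1-\|k\|^2}$, and $\tau=q^Th$, we have

$$\gamma(\|z\|-\|\hat z\|)\ge\gamma\tau\ge\max\{\min(\tau,0),\ \tau-\|k\|\,\|h\|\}.$$

The last step uses $1-\|k\|\le\gamma\le1$ and $\tau\le\|h\|$. Since $\varphi_q\ge0$, summing gives (12), and the rest of the proof is the same.

*Uncertainty in $b$.* Suppose also that $\|\delta b\|\le\eta_b$. Then $J$ increases by the constant $\eta_b$, so $\hat x$ is unchanged. The function $\rho$ increases by at most $\eta_b$. It increases by exactly $\eta_b$, as one sees by taking $\delta b=-\eta_bw$ in Appendix A. An inequality $\rho(\hat x)\le C\rho(x)$ with $C\ge1$ survives the addition of $\eta_b$ to both values of $\rho$. Hence part I) of Theorem 1 remains valid. □

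## Appendix D: Proof of Theorem 2

*Part I).* The left side of (6) is at least

$$t\sqrt{\nu^2\mu_1^2+\|y\|^2}+\sqrt{1-t^2}\,\varphi(x).$$

Maximizing over $t$, and using $\varphi(x)^2\ge\sum_i\eta_i^2\|x_i\|^2$, gives

$$R(x)\ge G(x)\triangleq\nu^2\mu_1^2+\|y(x)\|^2+\sum_i\eta_i^2\|x_i\|^2 .$$

The right side of (6) is a sum of $K+2$ terms, so $R(x)\le(K+2)G(x)$. Since $x^\ell$ minimizes $G$, the claim follows.

*Part II).* We adapt the classical use of Hadamard involutions to bound projection norms from below [13]. Let $W$ be the Sylvester–Hadamard matrix of order $K$. It is symmetric, has entries $\pm1$, and satisfies $W^2=KI$ and $\operatorname{tr}W=0$. Hence $\Pi_\pm=(I\pm W/\sqrt K)/2$ are complementary orthogonal projectors of rank $K/2$. Take

$$A=\begin{bmatrix}K^{-1/2}\,\Pi_++K^{1/2}\,\Pi_-\\0\end{bmatrix},\qquad \varphi(x)=\|x\|_1 .$$

Suppose that $R(Lb)\le C^2R_*$ for all $b\notin\operatorname{ran}(A)$, and put $T=LA$. Consider $b=Az-\nu p$, where $p$ is the last coordinate vector. We have

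$$\sqrt{R_*}\le\min\{J(0),J(z)\}\le\nu+\min\{\|Az\|,\|z\|_1\}.$$

On the other hand, (4) with $k=0$ gives $\rho(x)\ge\|A(x-z)\|+\|x\|_1$. Setting $x=Lb$ and letting $\nu\to0$, we obtain

$$\|A(T-I)z\|+\|Tz\|_1\le C\min\{\|Az\|,\|z\|_1\}\qquad\text{for all }z.\tag{14}$$

Since $\Pi_+-\Pi_-=W/\sqrt K$,

$$\frac K2=\operatorname{tr}\Pi_-=\Big[\operatorname{tr}\big(\Pi_-(I-T)\big)-\frac{\operatorname{tr}(WT)}{\sqrt K}\Big]+\operatorname{tr}(\Pi_+T).$$

To bound the bracket, use $\|\Pi_-v\|\le\|Av\|/\sqrt K$ and the fact that $W$ has entries $\pm1$. With $z$ running over the $K$ coordinate vectors, (14) shows that the bracket is at most

$$\frac1{\sqrt K}\sum_z\big(\|A(T-I)z\|+\|Tz\|_1\big)\le C\sqrt K .$$

For the last term, let $z$ run over an orthonormal basis of $\operatorname{ran}(\Pi_+)$. Each such vector has $\|Az\|=K^{-1/2}$, so (14) gives

$$\operatorname{tr}(\Pi_+T)=\sum_zz^TTz\le\sum_z\|Tz\|_1\le\frac{C\sqrt K}2 .$$

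Therefore $K/2\le\tfrac32C\sqrt K$, that is, $C^2\ge K/9$. □

## References

[1] A. H. Sayed and S. Chandrasekaran, "Parameter estimation with multiple sources and levels of uncertainties," *IEEE Trans. Signal Processing*, vol. 48, no. 3, 2000.

[2] L. El Ghaoui and H. Lebret, "Robust solutions to least-squares problems with uncertain data," *SIAM J. Matrix Anal. Appl.*, vol. 18, no. 4, pp. 1035–1064, 1997.

[3] S. Chandrasekaran, G. H. Golub, M. Gu, and A. H. Sayed, "Parameter estimation in the presence of bounded data uncertainties," *SIAM J. Matrix Anal. Appl.*, vol. 19, no. 1, pp. 235–252, 1998.

[4] F. Bunea, J. Lederer, and Y. She, "The group square-root lasso: Theoretical properties and fast algorithms," *IEEE Trans. Inform. Theory*, vol. 60, no. 2, 2014.

[5] Y. C. Eldar, A. Ben-Tal, and A. Nemirovski, "Linear minimax regret estimation of deterministic parameters with bounded data uncertainties," *IEEE Trans. Signal Processing*, vol. 52, no. 8, 2004.

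[6] Y. C. Eldar and N. Merhav, "A competitive minimax approach to robust estimation of random parameters," *IEEE Trans. Signal Processing*, vol. 52, no. 7, 2004.

[7] N. Kalantarova, M. A. Donmez, and S. S. Kozat, "A novel robust approach to least squares problems with bounded data uncertainties," arXiv:1203.4160, 2012.

[8] N. D. Vanli, M. A. Donmez, and S. S. Kozat, "Robust least squares methods under bounded data uncertainties," *Digital Signal Processing*, vol. 36, pp. 82–92, 2015.

[9] A. Agarwal and T. Zhang, "Minimax regret optimization for robust machine learning under distribution shift," arXiv:2202.05436, 2022.

[10] S. Nietert and D. Kuhn, "Regret-optimal Wasserstein-robust linear regression," arXiv:2610.42109, 2026.

[11] A. Kasperski and P. Zieliński, "An approximation algorithm for interval data minmax regret combinatorial optimization problems," *Inform. Process. Lett.*, vol. 97, no. 5, 2006.

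[12] B. Waldén, R. Karlson, and J.-G. Sun, "Optimal backward perturbation bounds for the linear least squares problem," *Numer. Linear Algebra Appl.*, vol. 2, no. 3, 1995.

[13] A. Sobczyk, "Projections in Minkowski and Banach spaces," *Duke Math. J.*, vol. 8, 1941.

[14] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoret. Comput. Sci.*, vol. 1, no. 3, 1976.
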